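# Learning from Past Negotiations: Generic Results without Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study short-lived sellers who make repeated offers to privately informed buyers and infer the distribution of valuations from earlier negotiations. Existing sufficient conditions for learning require the candidate distributions to be ordered, or to be finite in number and cross at most once. We show that these restrictions are generically unnecessary. Let the candidates have continuous positive densities on a common interval above the seller's cost, and let them depend continuously on a parameter in an arbitrary compact metric space. For a residual set of such families, in the uniform norm on densities, sellers learn the parameter almost surely under every prior and in every equilibrium if and only if no belief makes the lowest valuation an optimal posted price. For finite families meeting this condition, learning is exponentially fast on an open and dense set. The choice of norm matters: with a single screening offer, failure can be robust to smooth perturbations. Under a condition that guarantees two screening offers, almost every small perturbation of a finite family with Lipschitz densities, within an explicit finite-dimensional class, is learned exponentially fast.

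## 1 Introduction

A finished negotiation tells an observer which of a few intervals contained the buyer's valuation. The seller chose those intervals with only her own profit in mind. Later sellers who rely on such records may therefore never learn how valuations are distributed.

Ambrus *et al.* (2025) raise this issue in their study of ransom negotiations with Somali pirates. Their main theoretical result, Proposition 1, shows that beliefs converge in probability to the truth under two assumptions. The candidate distributions must form a finite set ordered by strict first-order stochastic dominance, and screening must be profitable against the weakest candidate. They extend the result to infinite ordered sets, and to finite sets in which any two distribution functions meet at most once and every seller makes two screening offers. Each version uses a restriction on crossings to ensure that one negotiation statistically distinguishes the candidates.

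In this paper, we remove the restrictions on crossings and on finiteness for generic families of candidates, and we obtain a condition that is necessary as well as sufficient. The parameter space can be any compact metric space, including an infinite-dimensional one. For a residual set of families with continuous densities, learning can only stop if screening stops: almost surely, either beliefs converge to the truth or opening offers converge to the lowest valuation. For these families, learning is complete under every prior exactly when no belief makes the lowest valuation an optimal posted price. On ordered families, this is the screening condition of Ambrus *et al.* (2025).

The result holds even if each negotiation produces a single bit of information. In that case the usual concern is that sellers settle on a cutoff, learn the probability of acceptance there, and learn nothing else. We show that arbitrarily small changes in the densities rule out such rest points. Given the predictions that she has already learned to make, a seller then finds a nearby cutoff more profitable.

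We next consider finite families. When screening is profitable at every belief, an open and dense set of families is learned at an exponential rate that does not depend on the discount factor. The perturbations behind these two results are small in value but not in slope, so we also ask what happens under smooth perturbations. The answer depends on the number of offers. With one screening offer, learning can fail on an open set. Under a condition that guarantees two, it succeeds after almost every small perturbation in a simple class, however often the candidates cross.

## 2 Related Literature

The closest paper is Ambrus *et al.* (2025), whose model we use. The analysis of a single negotiation is due to Fudenberg *et al.* (1985) and Gul *et al.* (1986), and is surveyed by Ausubel *et al.* (2002). Our Lemma 5 adapts a limiting argument of Ausubel & Deneckere (1989).

Incomplete learning of demand goes back to Rothschild (1974) and McLennan (1984). Easley & Kiefer (1988) and Aghion *et al.* (1991) characterize limit beliefs by martingale methods, and our Lemma 2 is a version of their argument. Harrison *et al.* (2012) show that a myopic seller's belief can be trapped on one side of a confounding belief. Our Proposition 3 applies their mechanism to bargaining. Loertscher & McLennan (2012) give conditions for convergence to uninformative actions in more general problems.

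Two recent papers also stress failure. Slivkins *et al.* (2025) characterize when a greedy algorithm succeeds with finitely many actions, and find that it fails for most instances of several standard reward structures. Kaji *et al.* (2026) show that, in a two-parameter Gaussian regression, smooth decision rules satisfying a transversality condition almost surely fail to learn. Our Proposition 1 reaches the opposite conclusion because the actions form a continuum and generic continuous densities are not smooth.

In social learning, Smith & Sørensen (2000) identify confounded learning. Wang (2021) shows that it generically disappears, with two states, when a public payoff shock adds a second equation to those a confounding belief must solve. Proposition 4 uses the same count of equations. Here the second equation comes from a second offer, which is determined by a dynamic game and need not vary continuously with beliefs.

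Freedman (1965) uses Baire category to show that Bayesian inconsistency is typical among pairs of priors and truths. We take genericity over the family of candidates, and our conclusion holds for every prior. Extracting many dimensions from scalar functions by a category argument recalls Kahane's (1975) proof of Kolmogorov's superposition theorem. To our knowledge, the perturbations in Lemmas 3 and 4 are new.

## 3 Theoretical Investigation

### 3.1 A Model of Sequential Negotiations

Let $I=[\underline v,\overline v]$ with $0<\underline v<\overline v$, and let $\Theta$ be a compact metric space with at least two points. A *family* is a continuous function $f:\Theta\times I\to(0,\infty)$ such that each $f_\theta$ is a probability density. We write $F_\theta$ for its c.d.f. A family is *ordered* if no two of its c.d.f.'s meet in $(\underline v,\overline v)$.

Let $\mathcal X$ be the set of families, with the supremum norm. It is an open subset of a complete metric space. Hence every *residual* set, meaning one that contains a countable intersection of open dense sets, is dense.

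Beliefs $\mu\in\Delta(\Theta)$ carry the weak topology. The mixture $G_\mu=\int F_\theta\,d\mu$ has density $g_\mu$.

Nature draws $\theta$ from a prior $\mu_0$, and negotiations $n=0,1,\dots$ take place one after another. Each involves a new seller, who values the good at zero, and a new buyer with private valuation $X_n$. Given $\theta$, valuations are i.i.d. with distribution $F_\theta$. The seller makes an offer in every round until one is accepted. Both parties are risk neutral and have discount factor $\delta\in(0,1)$.

Offers and responses are public, and $\mu_n$ denotes the public belief when negotiation $n$ begins. In an *equilibrium*, negotiation $n$ follows a sequential equilibrium of the bargaining game with distribution $G_{\mu_n}$. The selection may depend measurably on the public history.

We use the following result of Fudenberg *et al.* (1985) and Gul *et al.* (1986, Theorem 1). For a distribution with a continuous positive density on $I$, the seller never asks for less than $\underline v$, and an offer of $\underline v$ is accepted. The first offer may be random. Given that offer, the path of play is described by cutoffs

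$$\overline v=c_0>c_1>\dots>c_m>c_{m+1}=\underline v,\qquad m\ge 0 .$$

Types in $(c_s,c_{s-1})$ accept the offer $x_s$, where $x_{m+1}=\underline v$ and $x_s=(1-\delta)c_s+\delta x_{s+1}$.

We call $m$ the number of *screening offers* and set $c_s=\underline v$ for $s>m$. A negotiation reveals which cell of this partition contains the buyer's valuation.

### 3.2 Learning the Distribution

We say that *learning is complete* if $\mu_n$ converges almost surely to the point mass at $\theta$. Probabilities include the draw of $\theta$ unless we condition on it.

#### 3.2.1 Compact Set of Non-Ordered Distributions

Define

$$\rho_\mu(v)=\frac{vG_\mu(v)}{v-\underline v},\qquad \rho_\mu(\underline v)=\underline v g_\mu(\underline v),\qquad \Lambda(f)=\max_{\mu\in\Delta(\Theta)}\ \min_{v\in I}\rho_\mu(v).$$

Since $v(1-G_\mu(v))-\underline v=(v-\underline v)(1-\rho_\mu(v))$, we have $\Lambda(f)<1$ exactly when no belief makes $\underline v$ an optimal posted price. This does not involve $\delta$, and it holds whenever $\underline v f_\theta(\underline v)<1$ for all $\theta$.

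**Proposition 1.** *There is a residual set $\mathcal R\subset\mathcal X$, containing every ordered family with $\Lambda\ne1$, such that each $f\in\mathcal R$ has $\Lambda(f)\neq1$ and satisfies the following.*

1. *If $\Lambda(f)<1$, learning is complete for every prior, every $\delta$ and every equilibrium.*
2. *If $\Lambda(f)>1$, there is a nonempty open set of priors, including some with full support, from which every seller opens with $\underline v$ and beliefs never change, for every $\delta$ and every equilibrium.*
3. *For every prior, $\delta$ and equilibrium, almost surely either $\mu_n$ converges to the point mass at $\theta$ or the opening offer converges to $\underline v$.*

For a finite ordered family with weakest member $F_d$, Ambrus *et al.* (2025, Proposition 1) assume

$$\max_x\Big\{\big[1-F_d\big(\tfrac{x-\delta\underline v}{1-\delta}\big)\big]x+\delta F_d\big(\tfrac{x-\delta\underline v}{1-\delta}\big)\underline v\Big\}>\underline v .$$

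The substitution $x=(1-\delta)c+\delta\underline v$ turns this into $\max_c c(1-F_d(c))>\underline v$, which is $\Lambda<1$. Their result is therefore a special case of part 1.

All proofs are in the Appendix. For Proposition 1, we first show that the last screening cutoff solves a static pricing problem. If screening persists, the limit belief must then have an optimal cutoff $c$ at which all remaining candidates agree. The main work is to show that, generically, only point masses have this property. This takes two steps.

Suppose first that the candidates agree at $c$ but have different densities there. We add a small ripple to the family, so that the revenue from a cutoff $v$ includes a wager on the value of $F_\theta$ slightly to the left of $v$. The position of $v$ within the ripple determines which value the seller bets on. At $c$, the wager concerns a quantity about which she is uncertain. Slightly to the right of $c$, it concerns $F_\theta(c)$, which she knows. She therefore prefers to move.

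It follows that, generically, sellers learn the density at the limit cutoff as well as the c.d.f. A second ripple then encodes any chosen function of $\theta$ in that density.

**Corollary 1.** *Whenever learning is complete, almost surely every limit point of the sellers' offer sequences is an equilibrium offer sequence for $F_\theta$. Moreover, their expected profit under $F_\theta$ converges almost surely to the equilibrium profit of a seller who knows $\theta$.*

#### 3.2.2 Finite Set of Non-Ordered Distributions

Now let $\Theta$ be finite. We say that *learning is exponential* if there is $\kappa<1$ such that, for every full-support prior, every equilibrium and every $i\in\Theta$,

$$E\big[1-\mu_n(i)\mid\theta=i\big]\le\sqrt{|\Theta|/\mu_0(i)}\;\kappa^n\qquad\text{for all }n. \tag{1}$$

**Proposition 2.** *Let $\Theta$ be finite. There is an open and dense set $\mathcal O\subset\mathcal X$ with the following property. If $f$ belongs to $\mathcal O$ or is ordered, and $\Lambda(f)<1$, then learning is exponential, with $\kappa$ independent of $\delta$.*

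Thus the speed of learning does not vanish as the parties become patient, even though the Coase conjecture drives prices toward $\underline v$.

#### 3.2.3 Smooth Distributions and the Number of Offers

The next result shows that Propositions 1 and 2 extend neither to all families nor to generic families in a smooth topology.

**Proposition 3.** *Let $\Theta=\{1,2\}$ and $I=[2,5]$. There is a nonempty set of families, open in the $C^1$ norm on densities, with $\Lambda<1$ and the following property. For every $\delta$, every full-support prior and every equilibrium, each seller makes exactly one screening offer, and learning is not complete.*

A second screening offer changes the picture. It is guaranteed by the following condition.

**(T)** There is $v^*\in I$ such that, for every $\theta$, we have $F_\theta(v^*)\ge\underline v f_\theta(\underline v)$, and $vf_\theta(v)<1-F_\theta(v)$ for all $v\le v^*$.

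Condition (T) is implied by the hypotheses of Proposition 4 of Ambrus *et al.* (2025), and it places no restriction on crossings.

We perturb each candidate by mixing in a small share of buyers drawn from three fixed distributions. The first two are the truncated Pareto and uniform distributions,

$$A(v)=\frac{1-\underline v/v}{1-\underline v/\overline v},\qquad B(v)=\frac{v-\underline v}{\overline v-\underline v}.$$

The third is concentrated near $\overline v$.

**Proposition 4.** *Let $\Theta$ be finite, fix $\delta$, and let $f^0$ satisfy (T) and have Lipschitz densities. There are $\varepsilon_0>0$ and $\hat v<\overline v$ with the following property. Let $C$ be any distribution on $I$ with a continuous density that vanishes on $[\underline v,\hat v]$, and put*

$$F_i=(1-\varepsilon)F_i^0+\varepsilon\big[\alpha_iA+\beta_iB+(1-\alpha_i-\beta_i)C\big],$$

*where $0<\varepsilon<\varepsilon_0$, $\alpha_i,\beta_i>0$ and $\alpha_i+\beta_i<1$. For Lebesgue-almost every $(\varepsilon,(\alpha_i,\beta_i)_{i\in\Theta})$, learning is exponential for this family and for all families in a neighborhood of it in $\mathcal X$.*

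Since $C$ can be smooth, for each fixed $\delta$ and $r\ge1$ learning is exponential on an open and dense subset of the finite $C^r$ families satisfying (T).

The argument has two parts. Generically, no three candidates meet at a point. Two candidates can meet many times, but confounding them requires two cutoffs to fall on crossing points, and only one mixing weight is available to arrange this.

Our last result needs no genericity.

**Proposition 5.** *Suppose (T) holds and any two c.d.f.'s in the family meet at most once in $(\underline v,\overline v)$. Then learning is complete for every prior, $\delta$ and equilibrium. If $\Theta$ is finite, it is exponential for each $\delta$.*

This extends Proposition 4 of Ambrus *et al.* (2025) from finite to compact parameter spaces. By their Proposition 5, it covers any compact family of distinct truncated lognormals that satisfies (T), including families with unknown mean and variance.

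## 4 Scope of the Results

Genericity in Propositions 1 and 2 is topological. We do not claim that Proposition 1 covers any particular smooth parametric family that is not ordered. Our measure-theoretic result, Proposition 4, is limited to finite families. We also leave the nowhere dense boundary case $\Lambda=1$ unclassified.

Complete learning holds for prior-almost every parameter, and so for every parameter with positive prior probability. Proposition 3 of Ambrus *et al.* (2025) instead treats a fixed parameter in the support of the prior, for ordered families. Our results do not address individual parameters of prior probability zero.

## A Appendix: Proofs

Throughout, $\underline d$ and $\overline d$ are the minimum and maximum of the family under discussion. For $q\in[0,1]$, put

$$S_{G,q}(v)=v(q-G(v))-\underline vq .$$

We call $c\in(\underline v,\overline v)$ a *closing cutoff* of $G$ if it maximizes $S_{G,q}$ over $I$ for some $q$. It then satisfies the first-order condition

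$$cg(c)=q-G(c). \tag{2}$$

The point $\overline v$ is never a maximizer, because $S_{G,q}(\overline v)<0=S_{G,q}(\underline v)$.

**Proof of Proposition 1:** Lemmas 1 and 2 describe limit beliefs. Lemmas 3 and 4 contain the genericity argument.

**Lemma 1:** *For any $\delta$, any belief $\mu$ and any equilibrium path for $G=G_\mu$:*

(a) *For $1\le j\le m+1$ and $q=G(c_{j-1})$, we have $\sum_{s=j}^m\delta^{s-j}S_{G,q}(c_s)\ge\max_I S_{G,q}\ge0$.*

(b) *If $m\ge1$, then $c_m$ maximizes $S_{G,q}$ for $q=G(c_{m-1})$, and $G(c_{m-1})\ge\underline v\,\underline d$.*

(c) *If $\Lambda(f)<1$, then $c_1-\underline v$ has a positive lower bound depending only on $f$.*

*Moreover:*

(d) *Let $\mu_k\to\mu$. Take an equilibrium path for each $G_{\mu_k}$, possibly with different discount factors, whose first cutoffs are bounded away from $\underline v$. Along a subsequence, one can select a cutoff from each path so that the selected cutoffs converge to a closing cutoff of $G_\mu$.*

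*Proof:* The offers satisfy $x_s=(1-\delta)\sum_{l\ge s}\delta^{l-s}c_l$. Hence the seller's continuation payoff in round $j$, multiplied by $q$, is

$$\sum_{s\ge j}\delta^{s-j}x_s\big[G(c_{s-1})-G(c_s)\big]=\underline vq+(1-\delta)\sum_{s=j}^m\delta^{s-j}S_{G,q}(c_s).$$

For any $v\le c_{j-1}$, she could instead offer $(1-\delta)v+\delta\underline v$ and then $\underline v$. Every type above $v$ accepts the first of these offers, since no later offer is below $\underline v$. The deviation therefore yields at least $\underline vq+(1-\delta)S_{G,q}(v)$. For $v>c_{j-1}$ we have $S_{G,q}(v)<0$. This proves (a).

Taking $j=m$ gives the first claim of (b). The second follows from

$$0\le S_{G,q}(c_m)\le(c_m-\underline v)(q-\underline v\,\underline d).$$

In particular, $c_{m-1}\ge\underline v+\underline v\,\underline d/\overline d$.

For (c), compactness gives $\sigma=\min_\mu\max_I S_{G_\mu,1}>0$, so (a) excludes $m=0$. If $m=1$, then $c_1-\underline v\ge S_{G,1}(c_1)\ge\sigma$. If $m\ge2$, then $c_1\ge c_{m-1}\ge\underline v+\underline v\,\underline d/\overline d$.

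For (d), pass to a subsequence along which the last cutoffs $c_m$ converge. If their limit exceeds $\underline v$, take limits in (b) along a further subsequence.

Otherwise $m\ge2$ eventually, and $c_{m-1}$ stays away from $\underline v$. Part (a) with $j=m-1$ gives

$$S_{G,q}(c_{m-1})\ge\max_I S_{G,q}-(c_m-\underline v),\qquad q=G(c_{m-2}).$$

Any limit point of the cutoffs $c_{m-1}$ is then a closing cutoff of $G_\mu$. □

**Lemma 2:** *Almost surely, $\mu_n$ converges to the conditional law $\mu_\infty$ of $\theta$ given the entire public history. Almost surely, $\operatorname{Var}_{\mu_\infty}F_\theta(c)=0$ for every $c$ that is a limit of cutoffs along a subsequence of negotiations.*

*Proof:* Let $\mathcal H_n$ be generated by the history up to and including the first offer of negotiation $n$. That offer carries no new information about $\theta$ or $X_n$, and it determines the cutoffs $c_s^n$.

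For continuous $\phi:\Theta\to\mathbb R$, the process $M_n=\int\phi\,d\mu_n=E[\phi(\theta)\mid\mathcal H_n]$ is a bounded martingale. Lévy's theorem, applied to a countable dense set of functions $\phi$, gives the first claim.

The event $\{X_n\le c^n_s\}$ belongs to $\mathcal H_{n+1}$ up to a null set. Therefore

$$\operatorname{Cov}_{\mu_n}\big(\phi(\theta),F_\theta(c_s^n)\big)=E\big[(M_{n+1}-M_n)\mathbf 1\{X_n\le c_s^n\}\mid\mathcal H_n\big].$$

Uniformly in $s$, the square of this expression is at most $E[(M_{n+1}-M_n)^2\mid\mathcal H_n]$. These bounds have summable expectations, so they tend to zero almost surely.

Thus, outside a single null set, $\operatorname{Cov}_{\mu_\infty}(\phi(\theta),F_\theta(c))=0$ for every limit $c$ and every $\phi$ in the dense set. By approximation this holds for every continuous $\phi$. Take $\phi(\theta)=F_\theta(c)$. □

A *rest point* of $f$ is a triple $(\mu,q,c)\in\Delta(\Theta)\times[0,1]\times(\underline v,\overline v)$ such that $c$ maximizes $S_{G_\mu,q}$ and $\operatorname{Var}_\mu F_\theta(c)=0$. The definition involves only c.d.f.'s, which gives the following closure property.

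> (C) Suppose $F^k\to F$ uniformly on $\Theta\times I$. If $(\mu_k,q_k,c_k)$ are rest points of $f^k$ with $c_k$ in a compact interval $J\subset(\underline v,\overline v)$, then a subsequence converges to a rest point of $f$.

Convergence of the densities is not needed for (C).

For such an interval $J$, fix a smooth function $\chi:I\to[0,1]$ that equals one near $J$ and vanishes near both endpoints of $I$. We write $\operatorname{sd}$ for standard deviation.

**Lemma 3:** *The set $\mathcal R_1$ of families for which $\operatorname{Var}_\mu f_\theta(c)=0$ at every rest point is residual.*

*Proof:* For $\eta>0$, let $U(J,\eta)$ be the set of families with $\operatorname{sd}_\mu f_\theta(c)<\eta$ at every rest point with $c\in J$. By (C), it is open. The set $\mathcal R_1$ is a countable intersection of such sets, so it suffices to prove that each is dense.

Fix $f$ and $0<\varepsilon<\min\{1,\eta/4,\underline d/2\}$. Choose $\gamma\in(0,1/\overline d)$ small enough that

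$$\Gamma:=\frac{\eta^2}{16\overline d^{\,2}}-\gamma(2+2\pi\overline d)>0,$$

and let $L=1/(\gamma\overline d)$. For small $w>0$, define

$$\psi^w_\theta(v)=\frac{v-\gamma F_\theta(v-Lw)}{w},\qquad F^w_\theta(v)=F_\theta(v)-\varepsilon w\,\chi(v)\cos\psi^w_\theta(v),$$

where the perturbation is zero outside the support of $\chi$. Differentiating gives

$$f^w_\theta(v)-f_\theta(v)=\varepsilon\chi(v)\big[1-\gamma f_\theta(v-Lw)\big]\sin\psi^w_\theta(v)+O(w).$$

For small $w$, therefore, $f^w\in\mathcal X$ and $\|f^w-f\|\le2\varepsilon$. Also $F^w\to F$ uniformly. We claim that $f^w\in U(J,\eta)$ for all small $w$.

Suppose not. Along a sequence $w\to0$, there are rest points $(\mu_w,q_w,c_w)$ of $f^w$ with $c_w\in J$ and $\operatorname{sd}_{\mu_w}f^w_\theta(c_w)\ge\eta$. By (C), we may assume that they converge to a rest point $(\mu,q,c)$ of $f$. Then

$$\operatorname{sd}_\mu f_\theta(c)\ge\eta-2\varepsilon\ge\eta/2. \tag{3}$$

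Let $b_w$ be the $\mu_w$-almost sure value of $F^w_\theta(c_w)$, so that $|F_\theta(c_w)-b_w|\le w$ for $\mu_w$-almost every $\theta$. Uniformly in $\theta$ and $s\in[0,L+2\pi]$,

$$F_\theta\big(c_w+(s-L)w\big)=F_\theta(c_w)+(s-L)wf_\theta(c)+o(w).$$

Put $\alpha_w=(c_w-\gamma b_w)/w$. For $\mu_w$-almost every $\theta$ and all such $s$, we obtain

$$\big|\psi^w_\theta(c_w+sw)-\alpha_w-s-\gamma(L-s)f_\theta(c)\big|\le\gamma+o(1). \tag{4}$$

We compare $W(v)=\int\cos\psi^w_\theta(v)\,d\mu_w$ at two points.

First take $s=0$. Let $\varphi=\int e^{if_\theta(c)/\overline d}\,d\mu$. Since $1-\cos x\ge x^2/4$ for $|x|\le1$,

$$1-|\varphi|\ \ge\ \frac{1-|\varphi|^2}{2}=\frac12\iint\Big[1-\cos\frac{f_\theta(c)-f_{\theta'}(c)}{\overline d}\Big]d\mu\,d\mu\ \ge\ \frac{\operatorname{Var}_\mu f_\theta(c)}{4\overline d^{\,2}} .$$

Together with (3) and (4), this gives

$$W(c_w)\le1-\frac{\eta^2}{16\overline d^{\,2}}+\gamma+o(1).$$

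Next choose $s_w\in[L,L+2\pi]$ with $\alpha_w+s_w\in2\pi\mathbb Z$, and let $c'_w=c_w+s_ww$. Since $\cos$ is 1-Lipschitz, (4) gives

$$W(c'_w)\ge1-\gamma-2\pi\gamma\overline d-o(1).$$

Hence $W(c'_w)-W(c_w)\ge\Gamma-o(1)$.

Near $J$, the objective that $c_w$ maximizes is, up to a constant,

$$v\big(q_w-G_{\mu_w}(v)\big)+\varepsilon w\,v\,W(v),$$

where $G_{\mu_w}$ is the mixture of the unperturbed family. On $[c_w,c'_w]$, the derivative of the first term converges uniformly to $q-G_\mu(c)-cg_\mu(c)$, which is zero by (2). Moving from $c_w$ to $c'_w$ thus changes the first term by $o(w)$. It raises the second by at least $\varepsilon w\,\underline v\,\Gamma-o(w)$. For small $w$, this contradicts the optimality of $c_w$.

Since $\varepsilon$ can be arbitrarily small, $U(J,\eta)$ is dense. □

**Lemma 4:** *The set $\mathcal R_2$ of families for which $\mu$ is a point mass at every rest point is residual.*

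*Proof:* Let $\xi:\Theta\to[-1,1]$ be continuous. Let $V(J,\eta,\xi)$ be the set of families with $\operatorname{Var}_\mu\xi<\eta$ at every rest point with $c\in J$. By (C), it is open. Countably many functions $\xi$ separate the points of $\Theta$, so $\mathcal R_2$ is a countable intersection of such sets. Again it suffices to prove density.

By Lemma 3, it is enough to approximate a family $f\in\mathcal R_1$. For $0<\varepsilon<\underline d/2$, define

$$\tilde F^k_\theta(v)=F_\theta(v)+\frac{\varepsilon}{k}\chi(v)\big[\xi(\theta)\sin kv-\cos kv\big].$$

For large $k$, this is a family within $2\varepsilon$ of $f$. Using Lemma 3 again, choose $f^k\in\mathcal R_1$ within $1/k$ of $\tilde f^k$. Then $F^k\to F$ uniformly and, uniformly on $\Theta\times J$,

$$f^k_\theta(v)=f_\theta(v)+\varepsilon\big[\xi(\theta)\cos kv+\sin kv\big]+o(1). \tag{5}$$

Suppose $f^k\notin V(J,\eta,\xi)$ for infinitely many $k$. Along a subsequence, the offending rest points $(\mu_k,q_k,c_k)$ converge to a rest point $(\mu,q,c)$ of $f$ with $\operatorname{Var}_\mu\xi\ge\eta$. We may also assume that $kc_k\to\alpha$ modulo $2\pi$.

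Because $f^k\in\mathcal R_1$, condition (2) gives

$$\int\Big[f^k_\theta(c_k)-\frac{q_k-G^k_{\mu_k}(c_k)}{c_k}\Big]^2d\mu_k=0 .$$

By (5), the integrand converges uniformly in $\theta$. Hence, for $\mu$-almost every $\theta$,

$$f_\theta(c)+\varepsilon\big[\xi(\theta)\cos\alpha+\sin\alpha\big]=\frac{q-G_\mu(c)}{c}.$$

Because $f\in\mathcal R_1$, the right side also equals $f_\theta(c)$ for $\mu$-almost every $\theta$. Thus $\xi(\theta)\cos\alpha+\sin\alpha=0$ almost surely. This forces $\cos\alpha\ne0$ and makes $\xi$ almost surely constant, a contradiction.

So $f^k\in V(J,\eta,\xi)$ for large $k$, and $\|f^k-f\|\le3\varepsilon$. □

We now set $\mathcal R=\mathcal R_2\cap\{\Lambda\ne1\}$. Ordered families belong to $\mathcal R_2$ by definition.

The function $\rho_\mu(v)$ is continuous in $(f,\mu,v)$, so $\Lambda$ is continuous. The truncated Pareto distribution $A$ has $\rho\equiv\overline v/(\overline v-\underline v)>1$. Mixing every candidate with a small weight on $A$ therefore turns $\Lambda=1$ into $\Lambda>1$. Hence $\{\Lambda\neq1\}$ is open and dense, and $\mathcal R$ is residual.

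For part 3, consider a history on which Lemma 2 applies and the opening offers do not converge to $\underline v$. Since $x_1\le c_1$, the first cutoffs stay away from $\underline v$ along a subsequence. Lemmas 1(d) and 2 then produce a rest point $(\mu_\infty,q,c)$, so $\mu_\infty$ is a point mass. As $\mu_\infty$ is the conditional law of $\theta$, the probability that it is a point mass elsewhere than at $\theta$ is zero.

For part 1, Lemma 1(c) keeps all first cutoffs away from $\underline v$, and the same argument applies.

For part 2, the set of beliefs with $\min_v\rho_\mu(v)>1$ is nonempty and open. It contains full-support beliefs because these are dense. At any belief in this set, $S_{G_\mu,1}(v)<0$ for all $v>\underline v$. Lemma 1(a) with $j=1$ forces $m=0$, so the negotiation is uninformative. ■

**Proof of Corollary 1:** We need the recursive form of the equilibrium characterization (Gul *et al.*, 1986, Theorem 1; see also Ausubel *et al.*, 2002), written here in terms of the remaining mass of buyers.

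Let $u=G^{-1}$. There is a unique pair of functions $(P,R)$ on $[0,1]$, with $P$ nondecreasing and right-continuous and $R$ continuous, such that

$$R(q)=\max_{0\le y\le q}\big\{(q-y)P(y)+\delta R(y)\big\},\qquad P(q)=(1-\delta)u(q)+\delta P(\tau(q)). \tag{6}$$

Here $\tau(q)$ is the largest element of the set $T(q)$ of maximizers. The function $P$ takes values in $I$, and $R$ is nondecreasing and $\overline v$-Lipschitz.

The equilibrium paths are the sequences $c_s=u(y_s)$ with $y_0=1$, $y_1\in T(1)$ and $y_{s+1}=\tau(y_s)$ for $s\geq1$. Each gives the seller $R(1)$.

We record two consequences. First, if $y\in T(q)$, then $R(q)\le(q-y)\overline v+\delta R(q)$, while $R(q)\ge\underline vq$. Therefore

$$q-y\ge(1-\delta)\,q\,\underline v/\overline v. \tag{7}$$

Second, let $q<q'$, $y\in T(q)$ and $y'\in T(q')$. If $y>y'$, adding the two optimality inequalities gives $P(y')\ge P(y)$. If $y\le y'$, the same inequality follows from monotonicity of $P$. Thus $P\circ\tau$ and $P-(1-\delta)u$ are nondecreasing, and $P$ is strictly increasing. It follows that $y\le y'$ in all cases.

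**Lemma 5:** *Fix $\delta$, and let $G_k\to G$ uniformly, all with continuous positive densities. Any sequence of equilibrium paths for $G_k$ has a subsequence that converges, cutoff by cutoff, to an equilibrium path for $G$.*

*Proof:* We have $u_k\to u$ uniformly. Pass to a subsequence such that $y_s^k\to y_s$ for every $s$, $R_k\to R^*$ uniformly, and $P_k\to P^*$ at the continuity points of a nondecreasing right-continuous function $P^*$ on $[0,1)$.

For $y<q$, we have $R^*(q)\ge(q-y)P^*(y)+\delta R^*(y)$. This follows by taking limits at continuity points, and by right-continuity elsewhere. It also holds at $y=q$, where the first term is zero.

Now suppose $q_k\to q>0$, $z_k\in T_k(q_k)$ and $z_k\to z$. By (7), $z<q$. Monotonicity and right-continuity give $\limsup P_k(z_k)\le P^*(z)$, so

$$R^*(q)\le(q-z)P^*(z)+\delta R^*(z).$$

Thus $(P^*,R^*)$ satisfies the first equation in (6). Writing $T^*$ for its sets of maximizers, we also obtain

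$$z\in T^*(q)\quad\text{and}\quad P_k(z_k)\to P^*(z). \tag{8}$$

Since $P^*-(1-\delta)u$ is nondecreasing, $P^*$ is strictly increasing. As above, $T^*$ is then monotone, so it is single-valued outside a countable set. Its graph is closed because $P^*$ is upper semicontinuous and $R^*$ is continuous. Hence $\tau^*=\max T^*$ is nondecreasing and right-continuous.

At any $q\in(0,1)$ where $T^*$ is single-valued and $P^*$ is continuous, (8) lets us take limits in the second equation of (6). Right-continuity extends that equation to $[0,1)$, and we use it to define $P^*(1)$. By uniqueness, $(P^*,R^*)=(P,R)$.

Finally, (8) gives $y_1\in T(1)$. If $s\ge1$ and $y_s>0$, applying (8) twice gives

$$P(y_s)=(1-\delta)u(y_s)+\delta P(y_{s+1}).$$

Since $P$ is strictly increasing, $y_{s+1}=\tau(y_s)$. If $y_s=0$, then $y_{s+1}=0=\tau(0)$. □

Under complete learning, $G_{\mu_n}\to F_\theta$ uniformly, so Lemma 5 identifies the limit points of the cutoffs. The offers are continuous functions of the cutoff sequence. So is the expected profit $(1-\delta)\sum_{s\ge1}\delta^{s-1}c_s(1-F_\theta(c_s))$, which equals $R(1)$ on every equilibrium path for $F_\theta$. ■

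**Proof of Proposition 2:** We start with a criterion for exponential learning.

**Lemma 6:** *Let $\Theta$ be finite, and fix a set of discount factors. Suppose there are no $K\subset\Theta$ with $|K|\ge2$, beliefs $\mu_k$, and equilibrium paths $(c^k_s)_s$ for $G_{\mu_k}$ at discount factors in this set, such that*

$$\mu_k(K)\to1\quad\text{and}\quad\max_{i,j\in K}\ \max_s|F_i(c_s^k)-F_j(c_s^k)|\to0 .$$

*Then (1) holds with one $\kappa<1$ for all these discount factors.*

*Proof:* Fix $i$, and let $\Phi_n=\sum_{j\ne i}\sqrt{\mu_n(j)/\mu_n(i)}$. For a given path, let $a_{ij}=\sum_D\sqrt{F_i(D)F_j(D)}\le1$, where the sum runs over the cells $D$ of its partition. By Bayes' rule,

$$E[\Phi_{n+1}\mid\mathcal H_n,\theta=i]=\Phi_n\sum_{j\ne i}\omega_ja_{ij},\qquad\omega_j=\frac{\sqrt{\mu_n(j)}}{\sum_{l\ne i}\sqrt{\mu_n(l)}} .$$

We claim that $\sum_{j\ne i}\omega_ja_{ij}$ is bounded away from one over all full-support beliefs and their equilibrium paths.

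Otherwise, take a sequence along which it tends to one and $\omega^k\to\omega$. Let $K=\{i\}\cup\{j:\omega_j>0\}$. For $j\notin K$, we have $\sqrt{\mu_k(j)}\le|\Theta|\omega_j^k\to0$. For $j\in K\setminus\{i\}$, we have $a^k_{ij}\to1$. The total variation distance between the two outcome distributions is at most $\sqrt{1-(a^k_{ij})^2}$, so $\max_s|F_i(c_s^k)-F_j(c_s^k)|\to0$. This contradicts the hypothesis.

Thus $E[\Phi_n\mid\theta=i]\le\kappa^n\Phi_0$ for some $\kappa<1$, which can be chosen independently of $i$. The bound (1) follows from $1-\mu_n(i)\le\min\{1,\Phi_n^2\}\le\Phi_n$ and $\Phi_0\le\sqrt{|\Theta|/\mu_0(i)}$. □

Let $\mathcal O$ be the set of families with two properties:

- the numbers $f_i(\underline v)$ are distinct;
- no two c.d.f.'s meet at a closing cutoff of any mixture $G_\mu$.

Ordered families also have the second property. If $\Lambda<1$, that property and Lemma 1(c),(d) verify the hypothesis of Lemma 6 for all discount factors at once.

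To see that $\mathcal O$ is open, let $f^k\to f\in\mathcal O$. Suppose that $F^k_i$ and $F^k_j$ meet at a closing cutoff $c_k$ of some mixture. Pass to a subsequence along which the cutoffs, the beliefs and the values of $q$ converge. If $c_k\to\underline v$, Rolle's theorem gives $f_i(\underline v)=f_j(\underline v)$. Otherwise the limit violates the second property. Both cases are impossible.

To see that $\mathcal O$ is dense, start from polynomial densities with distinct values at $\underline v$. These are dense in $\mathcal X$, and the set $Z$ of interior points where two c.d.f.'s meet is finite.

Choose $h\in C^1(I)$ that vanishes near the endpoints and equals $-|v-z|^{3/2}$ near each $z\in Z$. Add $\varepsilon h$ to every c.d.f., which leaves $Z$ unchanged. For every mixture $G$, every $q$ and every $z\in Z$,

$$S_{G,q}(z+t)+S_{G,q}(z-t)-2S_{G,q}(z)=2\varepsilon z\,t^{3/2}+O(t^2)>0$$

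for small $t>0$. Hence $z$ is not a closing cutoff, and the perturbed family lies in $\mathcal O$ for all small $\varepsilon>0$. ■

**Proof of Proposition 3:** Let $h(v)=(v-2)(v-\tfrac52)(5-v)$, and take $F_1=B+\varepsilon h$ and $F_2=B-\varepsilon h$. Let $\lambda$ be the weight on $F_1$, and write $\Pi_\lambda(v)=v(1-G_\lambda(v))$. At $\varepsilon=0$ the density is $1/3$, we have $\Pi_\lambda''=-2/3$, and the maximizer is $5/2$.

For small $\varepsilon>0$, all families in a sufficiently small $C^1$ neighborhood of this one satisfy the following.

- Both densities take values in $(0.3,0.4)$. Hence $\Lambda<1$ and $e:=\|f_1-f_2\|<0.1$.
- We have $\Pi_\lambda''\le-1/2$, and the unique maximizer $c(\lambda)$ satisfies $0.1<G_\lambda(c(\lambda))<0.9$.
- The c.d.f.'s cross at a point $z$ near $5/2$, and $\Pi_0'(z)$ and $\Pi_1'(z)$ have opposite signs.

The last property holds because $h(5/2)=0$ and $h'(5/2)\neq0$. It gives $\lambda^*\in(0,1)$ with $c(\lambda^*)=z$.

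Lemma 1(c) excludes $m=0$. If $m\ge2$, Lemma 1(b) gives $G(c_s)\ge0.6$ for $s<m$, so $S_{G,1}(c_s)\le5\cdot0.4-2=0$. The sum in Lemma 1(a) with $j=1$ is then at most $\delta\max_I S_{G,1}<\max_I S_{G,1}$, a contradiction. Thus $m=1$, and the cutoff is $c(\lambda)$.

Since $F_1(z)=F_2(z)$, we have $|\Pi_\lambda'(z)|\le5e|\lambda-\lambda^*|$. Strong concavity gives $|c(\lambda)-z|\le10e|\lambda-\lambda^*|$, and therefore

$$|F_1(c(\lambda))-F_2(c(\lambda))|\le10e^2|\lambda-\lambda^*|.$$

Both outcomes of a negotiation have probability at least $0.1$, so Bayes' rule gives

$$|\lambda_{n+1}-\lambda_n|\le25e^2|\lambda_n-\lambda^*|\le\tfrac14|\lambda_n-\lambda^*|.$$

The belief never crosses $\lambda^*$. Whatever the prior, at least one of the two distributions is never learned. ■

**Proof of Proposition 4:** We first verify that there are two screening offers.

**Lemma 7:** *Under (T), every equilibrium path for every mixture has $m\ge2$.*

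*Proof:* The inequalities in (T) are inherited by mixtures $G$. By (6), the seller's first choice $y$ maximizes

$$(1-\delta)(1-y)u(y)+\delta\big[R(y)+(1-y)P(\tau(y))\big].$$

The bracket is nondecreasing in $y$. Indeed, for $y<y'$ we have $R(y')\ge R(y)+(y'-y)P(\tau(y))$, and $P\circ\tau$ is nondecreasing.

In terms of $v=u(y)$, the first term is $(1-\delta)v(1-G(v))$. It has a positive derivative on $[\underline v,v^*]$. Hence $c_1>v^*$.

It follows that $q=G(c_1)>\underline vg(\underline v)$, so $S_{G,q}'(\underline v)>0$. Lemma 1(a) with $j=2$ gives $m\ge2$. □

Call a finite family *separating* if there are no $K$ with $|K|\ge2$, belief $\mu$ with $\mu(K)=1$, and equilibrium path for $G_\mu$ such that all $F_i$ with $i\in K$ agree at every cutoff. By Lemma 5, the separating families form an open set and satisfy the hypothesis of Lemma 6 at the given $\delta$. It remains to show that almost every perturbed family is separating.

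Raising $v^*$ slightly makes all inequalities in (T) strict. We can therefore choose $\varepsilon_0$ and $\hat v$ so that every perturbed family satisfies (T) and

$$(1-\varepsilon_0)\min_iF^0_i(\hat v)>1-(1-\delta)\underline v/\overline v .$$

The first requirement does not depend on $C$, provided $\hat v>v^*$. By (7), all screening cutoffs lie below $\hat v$.

Change variables to $Q=1/(1-\varepsilon)$ and $p_i=\varepsilon Q(\alpha_i,\beta_i)\in\mathbb R^2$. This is a diffeomorphism, so it preserves null sets. With $\phi=(A,B)$,

$$F_i=(F_i^0+p_i\cdot\phi)/Q\qquad\text{on }[\underline v,\hat v].$$

*Three candidates.* Suppose $F_i(c)=F_j(c)=F_l(c)$ at some $c\in(\underline v,\hat v)$. Since $A(c)>0$, the first coordinates of $p_j$ and $p_l$ are $C^1$ functions of $c$ and the remaining parameters. Such parameter vectors lie in the $C^1$ image of a set of lower dimension, so they form a null set. We can thus restrict attention to $K=\{i,j\}$.

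*Two candidates.* Let $\lambda\in[0,1]$ be the weight on $i$, and let $r=\lambda p_i+(1-\lambda)p_j$. The mixture $G$ is determined by $(\lambda,r,Q)$. On $[\underline v,\hat v]$ it equals $H/Q$, where

$$H=\lambda F_i^0+(1-\lambda)F_j^0+r\cdot\phi .$$

Fix $(\lambda,r)$. The distribution $G$ truncated at $\hat v$ does not depend on $Q$. By uniqueness in (6), applied to this truncated distribution, neither do the functions $\hat P(c)=P(G(c))$ and $\hat R(c)=QR(G(c))$ on $[\underline v,\hat v]$.

The first cutoff maximizes $(Q-H(c))\hat P(c)+\delta\hat R(c)$ on this interval. Since $\hat P$ is strictly increasing, the sets of maximizers are monotone in $Q$. The equilibrium path is therefore unique for all but countably many $Q$.

Let $N\subset\mathbb R^5$ consist of the admissible $(\lambda,r,Q,c)$ for which $c$ is a screening cutoff of some equilibrium path for $G$. By Lemma 5, $N$ is Borel. Its section at almost every $(\lambda,r,Q)$ is finite, so $N$ is null by Fubini's theorem.

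Now suppose that $F_i$ and $F_j$ agree at every cutoff of an equilibrium path for $G$. Let $c=c_m$ and $c'=c_{m-1}$. By Lemma 7, $\underline v<c<c'<\hat v$. Lemma 1(b) and (2) give

$$c'=H^{-1}\big(H(c)+cH'(c)\big).$$

The right side is locally Lipschitz in $(\lambda,r,c)$, because the densities $f^0_i$ are Lipschitz and $H'$ is bounded away from zero. Agreement at the two cutoffs means that

$$(p_i-p_j)\cdot\phi(z)=F_j^0(z)-F_i^0(z)\qquad\text{for }z=c,c' .$$

Since $B(z)/A(z)=z/\overline v$, the vectors $\phi(c)$ and $\phi(c')$ are linearly independent. These equations therefore determine $d=p_i-p_j$ as a $C^1$ function of $(c,c')$. Finally, $p_i=r+(1-\lambda)d$ and $p_j=r-\lambda d$.

Every such $(p_i,p_j,Q)\in\mathbb R^5$ thus lies in the image of a subset of the null set $N$ under one locally Lipschitz map into $\mathbb R^5$. That image is null. Taking the union over the finitely many pairs and triples completes the proof. ■

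**Proof of Proposition 5:** Consider a history on which Lemma 2 applies. By Lemma 5, a subsequence of the equilibrium paths converges to an equilibrium path for $G_{\mu_\infty}$. By Lemma 7, that path has two distinct interior cutoffs.

By Lemma 2 and continuity, all distributions in the support of $\mu_\infty$ agree at both cutoffs. Distinct candidates meet at most once, so $\mu_\infty$ is a point mass. It is almost surely located at $\theta$.

If $\Theta$ is finite, Lemma 7 also shows that the family is separating, and Lemma 6 applies. ■
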